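# Sharp convergence conditions for GMRES augmented with eigenspaces of Toeplitz matrices with a simple analytic symbol curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how much GMRES($m,k$) gains when an exact $k$-dimensional invariant subspace of a non-singular Toeplitz matrix of order $n$ is added to the Krylov subspace. The symbol is assumed to be analytic and to map the unit circle diffeomorphically onto a Jordan curve that misses the origin. For large $d=n-k$ and $m\le d-\sqrt d$, we determine the worst-case residual reduction up to a factor $e^{o(d)}$, uniformly in the added subspace. If the origin lies outside the curve, the exponential rate is unchanged until $m$ reaches an explicit threshold, and it improves strictly afterwards. The threshold is obtained by sweeping the remaining eigenvalues onto the curve. If the origin lies inside, we find the least restart that excludes stagnation, with an error $o(d)$. Both thresholds are of order $d$, whichever eigenvectors are added.

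KEY WORDS: restarted GMRES; augmented Krylov subspace; Toeplitz matrix; stagnation; balayage

## 1. INTRODUCTION

Let the non-singular system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n \tag{1}$$

be solved by GMRES($m,k$), that is, by restarted GMRES with a $k$-dimensional subspace added to every Krylov subspace of dimension $m$. Morgan [1] proposed adding the eigenvectors that belong to the eigenvalues nearest to zero; see also References [2, 3]. For an invariant subspace $\mathscr Z$, Zítko [4] derived bounds valid for all initial approximations. He proved convergence whenever the system

$$w^HA^jw=0\quad (j=1,\dots,m),\qquad w\perp\mathscr Z \tag{2}$$

has only the zero solution. His first example is the Toeplitz matrix $\mathrm{tri}[-0.7,2.5,-1.1]$ of order 10, for which the bound falls from 0.481 to 0.403 and 0.309 when one and two eigenvectors are added.

This example raises a question. *What do eigenvectors really gain for such matrices when $n$ is large, and when does (2) have a non-zero solution?*

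Eigenvalues alone do not determine GMRES convergence [5]. The standard pseudospectral estimate [6] gives an upper bound in terms of the symbol curve, but it does not describe the later, superlinear phase. For Hermitian positive definite matrices, Beckermann and Kuijlaars [7] describe that phase by a constrained equilibrium problem. The precise non-normal Toeplitz results known to us concern Jordan blocks [8, 9] and tridiagonal matrices [10–12], without augmentation. Morgan, Yang and Zhong [13] explain the success of deflation for highly non-normal matrices by pseudoeigenvectors.

We answer the question for analytic symbols that map the unit circle diffeomorphically onto a Jordan curve $\Gamma\not\ni0$. The invariant subspace is arbitrary, provided that its codimension $d$ is large.

* For $m\le d-\sqrt d$, an extremal problem for potentials on $\Gamma$ gives the worst-case reduction up to a factor $e^{o(d)}$. A random residual attains the same rate (Theorem 3.5). This appears to be new even for $k=0$.
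* If the origin is outside $\Gamma$, the rate improves only beyond the explicit restart $m^*$ in (7) (Corollary 3.6).
* If the origin is inside $\Gamma$, the restart at which (2) ceases to have non-zero solutions is determined up to $o(d)$ (Corollary 3.7).
* For fixed $m$ and $d\to\infty$, the worst-case reduction is asymptotically no better than the best polynomial bound on all of $\Gamma$ (Theorem 3.8).

Section 2 describes one restarted run and the class of matrices. Section 3 contains the results and their proofs. In Section 4 we return to Zítko's example.

We use the Euclidean norm and exact complex arithmetic. Singular values are numbered *increasingly*, $\sigma_1\le\sigma_2\le\cdots$. The polynomials of degree at most $m$ form the space $\mathscr P_m$, and $\mathscr P_m^*$ consists of those with $q(0)=1$. We write $\|f\|_E=\max_E|f|$ and $L_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. The standard facts of potential theory used below can be found in Reference [14].

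## 2. ONE RUN OF GMRES($m,k$) AND THE CLASS OF MATRICES

Let $\mathscr Z$ be an invariant subspace of dimension $k$. Let $P$ be the orthogonal projector onto $\mathscr L=\mathscr Z^\perp$, and put

$$d=n-k,\qquad B=PA|_{\mathscr L},\qquad \chi(z)=\det(zI-B)=\prod_{j=1}^d(z-\lambda_j).$$

The $\lambda_j$ are the eigenvalues of $A$ that have not been removed.

One run minimizes $\|q(A)r_0-y\|$ over $q\in\mathscr P_m^*$ and $y\in A\mathscr Z=\mathscr Z$. Since $PA=BP$, the resulting residual $\hat r$ is the GMRES residual for $B$ and $Pr_0$. The best bound independent of the initial approximation is therefore

$$\varrho_m(\mathscr Z)=\max_{r_0\ne0}\frac{\|\hat r\|}{\|r_0\|}=\max_{w\in\mathscr L,\ \|w\|=1}\ \min_{q\in\mathscr P_m^*}\|q(B)w\| . \tag{3}$$

The maximum is attained by upper semicontinuity. Hence $\varrho_m(\mathscr Z)=1$ exactly when (2) has a non-zero solution, and the method started from that solution stagnates. Otherwise it converges for every initial approximation. Enlarging $\mathscr Z$ cannot increase (3), and $\varrho_m(\mathscr Z)=0$ for $m\ge d$. The quantity $q_3$ of Reference [4] is an upper bound for $\varrho_m(\mathscr Z)^2$.

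Let $\Gamma$ be a regular analytic Jordan curve with interior $\Omega$. We consider a sequence $A_n\in\mathbb C^{n\times n}$ of uniformly bounded norm with the following properties.

* **(A1)** $\liminf_n\sigma_1(A_n-zI)>0$ for every $z\notin\overline\Omega$.
* **(A2)** $\liminf_n\sigma_2(A_n-zI)>0$ for every $z\in\Omega$.
* **(A3)** For large $n$, the eigenvalues of $A_n$ lie in a fixed compact set $\Sigma\subset\Omega$.

Singular values are 1-Lipschitz in $z$, so (A1) and (A2) hold uniformly on compact sets. Moreover, $(B-zI)^H$ is the restriction of $(A-zI)^H$ to $\mathscr L$. Thus $\sigma_j(B-zI)\ge\sigma_j(A-zI)$, and **all three properties pass to $B$, uniformly in $\mathscr Z$.**

The next proposition collects known facts. Property (A2) is an instance of the Roch–Silbermann splitting of singular values [15].

**Proposition 2.1**

Let $a(\xi)=\sum a_j\xi^j$ be holomorphic near the unit circle $\mathbb T$. Suppose that $a$ is injective on $\mathbb T$ and $a'\neq0$ there. Then the matrices $T_n(a)=(a_{i-j})_{i,j=1}^n$ satisfy (A1)–(A3) with $\Gamma=a(\mathbb T)$.

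*Proof*

We have $\|T_n(a)\|\le\|a\|_{\mathbb T}$. By the Gohberg–Feldman theorem [15], $\liminf\sigma_1(T_n(c))>0$ for every continuous zero-free symbol $c$ of winding number zero. This gives (A1).

For $z\in\Omega$, one of the symbols $\xi^{\pm1}(a-z)$ has winding number zero. Its Toeplitz matrix of order $n-1$ is a submatrix of $T_n(a-z)$, so interlacing gives (A2).

Finally, $a$ is univalent near $\mathbb T$, so $a(\theta\mathbb T)\subset\Omega$ for a suitable $\theta$ close to 1. The matrices $T_n(a)$ and $T_n(a(\theta\,\cdot))$ are diagonally similar. Property (A1) for the latter yields (A3). □

## 3. THEORETICAL ANALYSIS OF CONVERGENCE

Throughout this section (A1)–(A3) hold, $0\notin\Gamma$, and $A=A_n$ is non-singular. Positive constants $C,c$ may depend on the sequence $(A_n)$ and on the indicated parameters, but not on $n$, $\mathscr Z$ or $m$. The same applies to the phrase "for large $d$". Note that $n\ge d$.

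Let $\psi$ map the unit disc conformally onto $\Omega$. Put $z_0=\psi(0)$, choosing $z_0=0$ if $0\in\Omega$. The map $\psi$ extends univalently across $\mathbb T$. Let $\Gamma_t=\psi(e^t\mathbb T)$, with interior $\Omega_t$. Fix $t_0>0$ so small that these curves are defined for $|t|\le 2t_0$ and miss $\Sigma\cup\{0\}$.

For $\zeta\notin\Gamma$, let $\omega_\zeta$ be the harmonic measure at $\zeta$ of the side of $\Gamma$ containing $\zeta$. Let $g(\cdot,\zeta)$ be the Green function of that side, extended by zero. The balayage formula reads

$$\log|z-\zeta|=L_{\omega_\zeta}(z)-g(z,\zeta)+c_\zeta, \tag{4}$$

where $c_\zeta$ is a real constant. For $\zeta=\infty$ the left-hand side is replaced by 0. Put

$$g_0=g(0,\infty),\qquad G_0=\sum_{j=1}^dg(0,\lambda_j),\qquad \hat\nu=\sum_{j=1}^d\omega_{\lambda_j}. \tag{5}$$

Thus $G_0=0$ if the origin is outside $\Gamma$, and $g_0=0$ if it is inside.

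Write $p_\mu=L_\mu-\log|\chi|$. For real $m\in[0,d]$ define

$$W(m)=\sup\Big\{p_\mu(0)-\max_\Gamma p_\mu\ :\ \mu\ge0\text{ is a measure on }\Gamma\text{ of mass }d-m\Big\}. \tag{6}$$

The expression in braces is concave in $\mu$, so $W$ is concave. Finally, let

$$m^*=\min_\Gamma\frac{d\hat\nu}{d\omega_\infty}. \tag{7}$$

The densities $d\omega_\lambda/d\omega_\infty$ are positive and jointly continuous on $\Sigma\times\Gamma$. Hence $c_0d\le m^*\le d$ for a constant $c_0\in(0,1]$.

**Lemma 3.1**

We have $W(m)\le G_0-mg_0$, with equality for $m\le m^*$. If $0\notin\overline\Omega$ and $\varepsilon>0$, then

$$W(m)\le-mg_0-c_\varepsilon d\qquad\text{for } m^*+\varepsilon d\le m\le d .$$

*Proof*

For $\mu$ as in (6), the measure $\tau=\mu-\hat\nu+m\omega_\infty$ has mass zero. Put $e(z)=\max_\Gamma L_\tau-L_\tau(z)$. By (4),

$$p_\mu(0)-\max_\Gamma p_\mu=G_0-mg_0-e(0).$$

Formula (4) and Fubini's theorem also give $e(z)=\int e\,d\omega_z\ge0$ for $z\notin\Gamma$. This proves the inequality. If $m\le m^*$, the choice $\mu=\hat\nu-m\omega_\infty$ is admissible and gives equality.

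Suppose that the last assertion fails. Then there is a sequence of instances with $m\ge m^*+\varepsilon d$ and $e(0)/d\to0$. Since $L_\tau(\infty)=0$, Harnack's inequality gives $L_\tau/d\to0$ outside $\overline\Omega$. Every weak* limit of $\tau/d$ therefore annihilates the harmonic polynomials. These are dense in $C(\Gamma)$ by Walsh's theorem, so $\tau/d\to0$ weak*.

On the other hand, $\tau/d\ge(m\omega_\infty-\hat\nu)/d$. The measures on the right have equicontinuous densities with respect to $\omega_\infty$, and each density is at least $\varepsilon$ somewhere. Along a subsequence, $\tau/d\ge\frac\varepsilon2\omega_\infty$ on a fixed arc. This is a contradiction. □

Next we express $W$ through rational functions with denominator $\chi$.

**Lemma 3.2**

Let $d$ be large and let $m\in[0,d]$ be an integer.

(a) For every compactly supported measure $\mu\ge0$ of mass at most $d$ and every $|t|\le t_0$,
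$$\Big|\max_{\Gamma_t}p_\mu-\max_\Gamma p_\mu\Big|\le C|t|d .$$
In particular, for $s\in\mathscr P_d$ the norms $\|s/\chi\|_{\Gamma_t}$ and $\|s/\chi\|_\Gamma$ differ by a factor at most $e^{C|t|d}$.

(b) If $s\in\mathscr P_{d-m}$ and $f=s/\chi$, then $|f(0)|\le e^{W(m)}\|f\|_\Gamma$.

(c) For every integer $0\le N\le d-m$ there is a polynomial $s$ of degree $d-m-N$ such that $f=s/\chi$ satisfies
$$|f(0)|\ge d^{-C(N+1)}e^{W(m)}\|f\|_\Gamma .$$

*Proof*

(a) By the three circles theorem, $t\mapsto\max_{\Gamma_t}p_\mu$ is convex on $[-2t_0,2t_0]$. The oscillation of $\log|\chi|$ on the corresponding ring is at most $Cd$. So is the oscillation of $t\mapsto\max_{\Gamma_t}L_\mu$, by the maximum principle and the Bernstein–Walsh inequality. A convex function with oscillation $O(d)$ has Lipschitz constant $O(d)$ on $[-t_0,t_0]$.

(b) Let $s\neq0$. Let $\mu$ be the sum of the measures $\omega_\zeta$ over the zeros of $s$. Here we count $d-m-\deg s$ zeros at infinity and put $\omega_\zeta=\delta_\zeta$ for $\zeta\in\Gamma$. By (4), $\log|f|\le p_\mu+\mathrm{const}$ everywhere, with equality on $\Gamma$. Now use (6).

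(c) Choose $\mu$ within 1 of the supremum in (6). Cut it into $d-m$ unit masses carried by consecutive closed arcs, and pick a point $\zeta_i$ in each arc. For every continuous $h$ of bounded variation,

$$\Big|\sum h(\zeta_i)-\int h\,d\mu\Big|\le\operatorname{Var}_\Gamma h .$$

Discard $N$ of the points and let $s$ be the monic polynomial whose zeros are the remaining ones. The choice $h=\log|\zeta|$ gives $\log|f(0)|\ge p_\mu(0)-C(N+1)$.

For $z\in\Gamma$ take $h(\zeta)=\log\max\{|z-\zeta|,1/d\}$. Its modulus and its variation are at most $C\log d$. The number $\int h\,d\mu-\log|\chi(z)|$ is the mean of $p_\mu$ over the circle of radius $1/d$ about $z$. By (a), this mean is at most $\max_\Gamma p_\mu+C$. Hence $\log|f(z)|\le\max_\Gamma p_\mu+C(N+1)\log d$, and (c) follows. □

Let $M(z)=\operatorname{adj}(zI-B)$. The following lemma is where (A2) enters. Its local step is the usual Schur complement, or Grushin, reduction [16].

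**Lemma 3.3**

Let $0<t\le t_0$. For large $d$ there is a zero-free holomorphic function $H$ on $\Omega_{-t}$ such that

$$c_t|H(z)|\le\|M(z)\|\le|H(z)|,\qquad z\in\Omega_{-t}. \tag{8}$$

*Proof*

We have $\sigma_2(\zeta I-B)\ge\delta=\delta_t>0$ for $\zeta\in\overline\Omega_{-t}$. Fix such a $\zeta$ and choose unitary $U,V$ with $U^H(\zeta I-B)V=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. For $|z-\zeta|<\delta/2$ write

$$U^H(zI-B)V=\begin{pmatrix}\alpha&X\\ Y&D\end{pmatrix} \tag{9}$$

with scalar $\alpha$. Then $|\alpha|\le3\sigma_2/2$, $\|X\|,\|Y\|\le\sigma_2/2$ and $\|D^{-1}\|\le2/\sigma_2$. The adjugate of (9) equals

$$\det D\left[\begin{pmatrix}1\\-D^{-1}Y\end{pmatrix}\begin{pmatrix}1&-XD^{-1}\end{pmatrix}+(\alpha-XD^{-1}Y)\begin{pmatrix}0&0\\0&D^{-1}\end{pmatrix}\right].$$

The matrix in brackets has leading entry 1 and norm at most $2+4$. So in this disc, $\log\|M\|$ exceeds the harmonic function $\log|\det D|$ by an amount between 0 and $\log6$.

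Cover $\overline\Omega_{-t}$ by finitely many such discs, chosen independently of $B$, and call the corresponding harmonic functions $h_i$. Take a fixed smooth partition of unity $\theta_i$ subordinate to the cover and put $h=\sum\theta_ih_i$. On $\Omega_{-t}\cap\operatorname{supp}\theta_j$ we have

$$\Delta h=\sum_i\Delta\big(\theta_i(h_i-h_j)\big).$$

The differences $h_i-h_j$ are harmonic and bounded by $\log 6$ on the overlaps. Interior gradient estimates give $|\Delta h|\le C_t$.

Subtract from $h$ the logarithmic potential of the density $\Delta h/2\pi$ on $\Omega_{-t}$. The result is harmonic and within $C_t$ of $\log\|M\|$. As $\Omega_{-t}$ is simply connected, it has the form $\log|H|$. Multiplying $H$ by a constant gives (8). □

Choose unit vectors $u,v\in\mathscr L$ with $u^HM(z_0)=\|M(z_0)\|\,v^H$. The next lemma provides both the lower bound for the residual and the stagnating vectors.

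**Lemma 3.4**

Let $\varepsilon>0$, let $d$ be large, and let $1\le m\le d-\sqrt d$. Put $\eta=e^{-W(m)+\varepsilon d}$. Let $w\in\mathscr L$ be a unit vector with $|v^Hw|\ge1/d$. Then $w,Bw,\dots,B^mw$ are linearly independent, and every $q\in\mathscr P_m$ satisfies

$$|q(0)|\le\eta\,\|q(B)w\|\qquad\text{if }0\notin\overline\Omega, \tag{10}$$

$$\left|q(0)-\frac{v^Hq(B)w}{v^Hw}\right|\le\eta\,\|q(B)w\|\qquad\text{if }0\in\Omega. \tag{11}$$

*Proof*

Let $0<t\le t_0/4$. Put $\varphi(z)=u^HM(z)w$ and $F=\varphi/H$. By (8), $|F|\le1$ on $\Omega_{-t}$ and $|F(z_0)|\ge c_t/d$. By Jensen's formula, $F$ has $N\le C_t\log d$ zeros in $\Omega_{-2t}$.

Let $\mathcal B$ be the Blaschke product of $\Omega_{-2t}$ with these zeros. The function $-\log|F/\mathcal B|$ is harmonic and non-negative in $\Omega_{-2t}$. By Harnack's inequality it is at most $C_t\log d$ on $\overline\Omega_{-3t}$. Among the curves $\Gamma_{-t'}$ with $3t\le t'\le4t$, choose one, $\gamma$, at distance at least $c_t/(N+1)$ from the zeros. Then

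$$|F|\ge e^{-C_t\log^2d}\qquad\text{on }\gamma. \tag{12}$$

Since $|\mathcal B(z_0)|\ge|F(z_0)|$, every zero has distance at least $c_t/d$ from $z_0$. The origin is either $z_0$ or a point outside $\overline\Omega$, so every zero has modulus at least $c_t/d$.

Let $\varphi_0$ be the monic polynomial whose zeros are those of $\varphi$ inside $\gamma$, and let $N_0\le N$ be its degree. For large $d$ we have $N_0+1\le d-m$. Take $s$ of degree $d-m-N_0-1$ from Lemma 3.2(c), and put $f=\varphi_0s/\chi$. Then $f(z)=O(z^{-m-1})$ at infinity and all poles of $f$ lie inside $\gamma$. By Lemma 3.2(a) and (c),

$$\|f\|_\gamma\le|f(0)|\exp\big(-W(m)+Ctd+C_t\log^2d\big). \tag{13}$$

Now define

$$\tilde q(z)=\frac{u^HM(z)\,q(B)w}{\varphi(z)} .$$

By (8), $|\tilde q|\le\|q(B)w\|/|F|$ on $\gamma$. The matrix polynomial $q(z)I-q(B)$ is divisible by $zI-B$, and $M(z)(zI-B)=\chi(z)I$. Therefore

$$q-\tilde q=\chi Q/\varphi \tag{14}$$

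for a polynomial $Q$. In particular, $(q-\tilde q)f$ is holomorphic inside and on $\gamma$.

Since $qf/z=O(z^{-2})$ at infinity, the residue theorem gives

$$\frac1{2\pi i}\oint_\gamma\tilde q f\,\frac{dz}z=\begin{cases}-q(0)f(0),&0\notin\overline\Omega,\\[2pt] -\big(q(0)-\tilde q(0)\big)f(0),&0\in\Omega.\end{cases}$$

In the second case $\tilde q(0)=v^Hq(B)w/v^Hw$. Estimate the integral by (12) and (13), choose $t$ with $Ct\le\varepsilon/2$, and take $d$ large. This proves (10) and (11).

Finally, suppose that $q(B)w=0$ with $0\neq q\in\mathscr P_m$. Then (14) gives $q\varphi=\chi Q$. Inside $\gamma$ the right-hand side has at least $d$ zeros, while the left-hand side has at most $m+N_0<d$. This is impossible. □

We can now prove the main result.

**Theorem 3.5**

Assume (A1)–(A3) and $0\notin\Gamma$, and let $\varepsilon>0$. There is $d_0$ such that the following holds for every non-singular $A_n$, every invariant subspace $\mathscr Z$ of codimension $d\ge d_0$, and every restart $1\le m\le d-\sqrt d$.

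(i) The worst-case reduction satisfies
$$\big|\log\varrho_m(\mathscr Z)-\min\{W(m),0\}\big|\le\varepsilon d . \tag{15}$$

(ii) If $r_0$ is a standard complex Gaussian vector, then with probability at least $1-1/d$, inequality (15) also holds with $\|\hat r\|/\|Pr_0\|$ in place of $\varrho_m(\mathscr Z)$.

(iii) If $W(m)\ge\varepsilon d$, then (2) has a non-zero solution.

*Proof*

*Upper bound.* Let $y\neq0$ be the GMRES residual for $B$ and a unit vector $w$. Then $y\perp B^jw$ for $1\le j\le m$, and $y^Hw=\|y\|^2$. Hence the function

$$f(z)=y^HB(B-zI)^{-1}w/\|y\| \tag{16}$$

satisfies $f(0)=\|y\|$ and $f(z)=O(z^{-m-1})$ at infinity. Thus $\chi f\in\mathscr P_{d-m-1}$. By (A1), $\|f\|_{\Gamma_t}\le C_t$ for $0<t\le t_0$. Parts (a) and (b) of Lemma 3.2, with $t$ small, give for large $d$

$$\varrho_m(\mathscr Z)\le e^{W(m)+\varepsilon d}\qquad(1\le m\le d). \tag{17}$$

Also $\varrho_m(\mathscr Z)\le1$.

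*Lower bound.* Apply Lemma 3.4 with $\varepsilon/2$. If $\|w\|=1$, $|v^Hw|\ge1/d$ and $q\in\mathscr P_m^*$, then each of (10) and (11) implies

$$\|q(B)w\|\ge\frac1{\eta+d}\ge\exp\big(\min\{W(m),0\}-\varepsilon d\big).$$

This proves (i). For Gaussian $r_0$, the vector $w=Pr_0/\|Pr_0\|$ is uniformly distributed on the unit sphere of $\mathscr L$. The event $|v^Hw|<1/d$ has probability $1-(1-d^{-2})^{d-1}\le1/d$. This proves (ii).

*Stagnation.* Let $W(m)\ge\varepsilon d$. Then $0\in\Omega$ by Lemma 3.1, and $\eta\le1/2$ for large $d$. Consider the ball $\mathscr U=\{w\in\mathscr L:\|w-v\|\le1/2\}$. Lemma 3.4 applies to $w/\|w\|$ for every $w\in\mathscr U$.

Let $\Pi_w$ be the orthogonal projector onto $\operatorname{span}\{Bw,\dots,B^mw\}$. These vectors are independent, so $\Pi_w$ depends continuously on $w\in\mathscr U$. Inequality (11) for polynomials with $q(0)=0$ gives $|v^Hx|\le\eta\|x\|$ for all $x$ in the span. That is, $\|\Pi_wv\|\le1/2$.

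Consequently $w\mapsto v-\Pi_wv$ maps $\mathscr U$ continuously into itself. By Brouwer's theorem it has a fixed point $w$. This vector is non-zero and orthogonal to $Bw,\dots,B^mw$. Since $w^HA^jw=w^HB^jw$, it solves (2). □

*Remark 3.1*

If the origin is outside $\Gamma$, then $W$ depends on the eigenvalues only through $\hat\nu$. Problem (6) is then a dual form of the constrained equilibrium problem of Reference [7], with the swept measure $\hat\nu$ in place of the eigenvalue distribution. No separation of the eigenvalues is needed in Theorem 3.5, and $A$ may be defective.

**Corollary 3.6**

Let $0\notin\overline\Omega$ and $\varepsilon>0$. There are $m_0$ and $c>0$ such that the following holds for $m\ge m_0$.

(i) If $m\le\min\{m^*,\,d-\sqrt d\}$, then
$$e^{-m(g_0+\varepsilon)}\le\varrho_m(\mathscr Z)\le\varrho_m(\{0\})\le e^{-m(g_0-\varepsilon)} .$$

(ii) If $m\ge m^*+\varepsilon d$, then $\varrho_m(\mathscr Z)\le e^{-m(g_0+c)}$.

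*Proof*

(i) Apply the maximum principle outside $\Gamma_t$ to the function (16) with $\mathscr Z=\{0\}$. This gives $\varrho_m(\{0\})\le C_te^{-mg_t}$, where $g_t$ is the value at 0 of the exterior Green function of $\Gamma_t$ with pole at infinity. Since $g_t\to g_0$ as $t\downarrow0$, the upper bound follows.

For the lower bound, enlarge $\mathscr Z$ to an invariant subspace of codimension $d'=\min\{d,\lceil2m/c_0\rceil\}$. The hypothesis of (i) remains valid, and $m\le d'\le Cm$. For the new subspace Lemma 3.1 gives $W(m)=-mg_0$. Apply Theorem 3.5(i) with $\varepsilon/C$.

(ii) For $m\ge d$ there is nothing to prove. For $m<d$, combine Lemma 3.1 with (17), used with $c_\varepsilon/2$ in place of $\varepsilon$. □

**Corollary 3.7**

Let $0\in\Omega$, and put $m^\dagger=\sup\{m\in[0,d]:W(m)\ge0\}$. Then $m^\dagger\ge m^*\ge c_0d$. For every $\varepsilon>0$ and large $d$:

(i) if $m\le m^\dagger-\varepsilon d$, then GMRES($m,k$) stagnates for some non-zero residual;

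(ii) if $m\ge m^\dagger+\varepsilon d$, then GMRES($m,k$) converges for every initial approximation.

*Proof*

By Lemma 3.1 and (A3), $W=G_0\ge cd$ on $[0,m^*]$. Hence $m^\dagger\ge m^*$. Concavity gives $W(m)\ge c(m^\dagger-m)$ for $m<m^\dagger$, and $W(m)\le-c(m-m^\dagger)$ for $m^\dagger<m\le d$. Now (i) follows from Theorem 3.5(iii), and (ii) follows from (17). □

Corollary 3.6 leaves open whether eigenvectors can at least make up for a short restart. To decide this, put $E_m(\Gamma)=\min_{q\in\mathscr P_m^*}\|q\|_\Gamma$.

**Theorem 3.8**

Fix $m$. For every sequence of invariant subspaces with $d\to\infty$,

$$\liminf\varrho_m(\mathscr Z)\ge E_m(\Gamma).$$

*Proof*

We have $\sigma_1(zI-B)=|\chi(z)|/\|M(z)\|$. By (8), the functions $\chi/H$ are uniformly bounded on $\Omega_{-t}$. They have $d$ zeros in $\Sigma$, so they tend to zero by the theorems of Montel and Hurwitz. As $t$ is arbitrary, $\sigma_1(zI-B)\to0$ for every $z\in\Omega$.

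We claim that $\sigma_{N+1}(\zeta I-B)\to0$ for every $\zeta\in\Gamma$ and every fixed $N\ge1$. Otherwise this singular value is at least some $\delta>0$ along a subsequence. Form (9) at $\zeta$ with a leading block of order $N$. Its Schur complement $S(z)$ is holomorphic and uniformly bounded for $|z-\zeta|<\delta/2$. By the block triangular factorization, $\det S(z)\to0$ if and only if $\sigma_1(zI-B)\to0$. This holds in the part of the disc lying in $\Omega$, and hence in the whole disc by Vitali's theorem. That contradicts (A1).

By the characterization of best uniform approximations [17], there are points $\zeta_1,\dots,\zeta_N\in\Gamma$ and positive weights $\beta_i$ with sum 1 such that

$$\min_{q\in\mathscr P_m^*}\sum_i\beta_i|q(\zeta_i)|^2=E_m(\Gamma)^2 .$$

Since $E_m(\Gamma)>0$, at least $m+1$ of the points are distinct. The Hermitian form on the left is therefore positive definite on $\mathscr P_m$.

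By the claim, we can choose successively orthonormal vectors $x_1,\dots,x_N\in\mathscr L$ with $\|(B-\zeta_iI)x_i\|\to0$. For $w=\sum\sqrt{\beta_i}\,x_i$, the forms $q\mapsto\|q(B)w\|^2$ converge to the form above. Since the limit is positive definite, their minima over $\mathscr P_m^*$ converge as well. □

*Remark 3.2*

For the matrices of Proposition 2.1 we have $\varrho_1(\{0\})\le E_1(\Gamma)$, so $\varrho_1(\mathscr Z)\to E_1(\Gamma)$. If $\Omega$ is convex, then $\overline\Omega$ contains the numerical range of $T_n(a)$. The Crouzeix–Palencia theorem [18] then gives $\varrho_m(\{0\})\le(1+\sqrt2)E_m(\Gamma)$. In that case, for fixed $m$ and $d\to\infty$, eigenspaces improve the worst-case reduction by at most the factor $1+\sqrt2$.

## 4. NUMERICAL EXAMPLES AND REMARKS

All numbers below are evaluated from the stated formulas.

*Example 1*

Let $A=\mathrm{tri}[-0.7,2.5,-1.1]$ be of order $n$. Its eigenvalues are $2.5-2\sqrt{0.77}\cos\theta_j$ with $\theta_j=j\pi/(n+1)$. The curve $\Gamma$ is the ellipse

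$$2.5-2\sqrt{0.77}\cos(\phi+i\kappa),\qquad\kappa=\tfrac12\log\tfrac{11}7,$$

with semi-axes 1.8 and 0.4. We have $d\omega_\infty=d\phi/2\pi$, $e^{-g_0}\approx0.514$ and $E_1(\Gamma)=0.72$.

Suppose that the eigenvectors of the smallest 99 per cent of the eigenvalues are added. For large $n$ the remaining eigenvalues lie in $[4.254,4.255]$. Nevertheless $\varrho_1(\mathscr Z)\to0.72$, exactly as without augmentation.

To compute $m^*$, apply the mean value property to the Chebyshev polynomials. It shows that the harmonic measure at the eigenvalue with angle $\theta$ has density $\frac12(\Lambda(\phi-\theta)+\Lambda(\phi+\theta))$ with respect to $\omega_\infty$, where

$$\Lambda(x)=\sum_{l\in\mathbb Z}\frac{e^{ilx}}{\cosh l\kappa}=\frac{2\mathbf K}\pi\operatorname{dn}\frac{\mathbf Kx}\pi .$$

Here dn is Jacobi's function with nome $e^{-\kappa}$ and quarter period $\mathbf K$. The function $\Lambda$ is even and decreases on $[0,\pi]$. If the $k$ eigenvalues nearest to zero are removed and $k/n\to\alpha<1$, then

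$$\frac{m^*}n\longrightarrow1-\frac1{2\pi}\int_{-\alpha\pi}^{\alpha\pi}\Lambda(x)\,dx=1-\frac2\pi\operatorname{am}(\alpha\mathbf K). \tag{18}$$

By the monotonicity of $\Lambda$, no other choice of eigenvalues gives a smaller limit. By symmetry, the eigenvalues *farthest* from zero give the same threshold.

Table I compares the true factor per step below the threshold with the Chebyshev factor of the interval containing the remaining eigenvalues.

Table I. The threshold (18) and asymptotic factors per step.

| $\alpha$ | $\lim m^*/n$ | True factor below $m^*$ | Factor suggested by the eigenvalues |
|---|---|---|---|
| 0 | 1 | 0.514 | 0.410 |
| 0.01 | 0.862 | 0.514 | 0.410 |
| 0.05 | 0.412 | 0.514 | 0.404 |
| 0.10 | 0.143 | 0.514 | 0.387 |
| 0.20 | 0.016 | 0.514 | 0.330 |

*Example 2*

Let $k=0$ and let $a$ be as in Proposition 2.1, with $0\notin\overline\Omega$. For each $j\ge0$, the number $n^{-1}\operatorname{tr}T_n(a)^j$ tends to the mean of $a^j$ over $\mathbb T$. By Walsh's theorem, $\hat\nu/n$ tends to the image under $a$ of normalized arc length. The densities are equicontinuous, so they converge uniformly. If $\Phi$ maps the exterior of $\Gamma$ conformally onto the exterior of $\mathbb T$ with $\Phi(\infty)=\infty$, we obtain

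$$\frac{m^*}n\longrightarrow\frac1{\|(\Phi\circ a)'\|_{\mathbb T}} .$$

By Corollary 3.6, this formula locates the end of the linear phase of worst-case full GMRES in terms of the symbol alone.

*Example 3*

The obstruction in Theorem 3.8 comes from the invariance of the subspace, not from its dimension. Let $A$ be as in Example 1, and let $\tilde A$ be the circulant matrix with the same symbol. Choose $\mathscr Y$ so that $A\mathscr Y$ is spanned by $e_1$, $e_n$ and the eigenvectors of $\tilde A$ whose eigenvalues lie on the left half of $\Gamma$. Then $\dim\mathscr Y=n/2+O(1)$.

After the first run with $m=1$, every residual $r$ is orthogonal to $A\mathscr Y$, so $Ar=\tilde Ar$. On the right half of $\Gamma$ we have $|1-z/3.4|<0.29$. Every further run therefore multiplies the residual norm by less than 0.29, whereas $0.99n$ exact eigenvectors leave the limiting worst-case factor at 0.72. This agrees with the role given to pseudoeigenvectors in Reference [13].

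Two limitations should be noted. Our estimates concern one run and bounds uniform in the initial approximation; they do not describe the behaviour after arbitrarily many restarts with $n$ fixed. Also, (A2) fails for symbols that wind twice or more around some point, and we make no claim for those.
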